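\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sign}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Causal Inference with Noisy and Missing Covariates:\\ A Short Proof via Entrywise Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confounders that are seen only through many noisy, incomplete proxies can be estimated by matrix completion and then adjusted for by regression.
Kallus, Mao and Udell bounded the error of the resulting treatment effect estimator, relying on an earlier recovery theorem for exponential family matrix completion.
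We give a short proof that includes the completion step.
It writes the optimality condition one entry at a time, sums it in two ways, and completes a square.
It needs no empirical process theory, covering argument or singular subspace perturbation theorem.
Once a sign in the statement is corrected, we obtain the stated rate with a smaller failure probability.
If the law of the confounders changes with the sample size, the constants must also depend on the conditioning of their covariance and, for likelihoods with vanishing curvature, on their number.
Two counterexamples show that the statement is false otherwise.
\end{abstract}

\section{Introduction}

An observational study can reveal the effect of a treatment only if the analyst accounts for the common causes of treatment and outcome.
Often these confounders are traits such as ability or frailty, which appear in the data only through test scores or clinical readings, many of them missing.
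Kallus, Mao and Udell \citep{kmu} proposed to fit a low rank matrix to such proxies by Exponential Family Matrix Completion (EFMC) and to adjust for its left singular vectors.
Their main result \citep[Theorem 2]{kmu} bounds the error of the resulting estimator of the average treatment effect (ATE) in a linear model.

Their proof has several layers.
It starts from the Frobenius error bound of Gunasekar et al.\ \citep{grg}, which rests on a restricted strong convexity theorem.
It then bounds the spikiness of the signal, bounds its condition number by a net argument, applies Wedin's theorem, and compares two projections.

In this paper, we prove the bound directly from three observations.
First, the constraint set of EFMC is a box, so the optimality condition holds entry by entry.
We may therefore weight each subject by the inverse curvature of that subject's likelihood.
Second, it suffices to control the projections of the error onto the true row and column spaces.
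For these, the inequality $x^2\ge y(2x-y)$ and the spectral norm of the centered sampling mask replace restricted strong convexity.
Third, the random matrices that remain are all tall, with independent rows after a standard change of sampling model, so one lemma bounds all of them.
The probabilistic results we quote are three textbook tools: Gaussian concentration, the matrix Chernoff bound and the Efron--Stein inequality.

The argument also closes two gaps in the earlier proof.
The curvature constant in \citep[Corollary 1]{grg} decays exponentially in the largest entry of the signal, which diverges for Gaussian confounders.
This factor is lost in \citep[Lemma 4]{kmu}; our weights avoid it.
Moreover, the comparison of projections in \citep[Lemma 3]{kmu} requires the fitted rank to equal the true rank, which is not established.
We do not need this equality.
Section 3 lists the points at which the printed statement itself must be amended.

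{\bf Related work.}
We know of no other proof of the theorem of \citep{kmu}.
The closest analyses of the completion step \citep{grg,nw,klopp,lafond} establish restricted strong convexity, typically by symmetrization, contraction, concentration of suprema and peeling.
From this literature we keep the standard cone inequality \citep{nw} and the use of a subgradient at the solution \citep{klt}.
Controlling a sampling pattern through its spectral norm is an idea from deterministic matrix completion, developed by Heiman, Schechtman and Shraibman \citep{hss}, Bhojanapalli and Jain \citep{bj}, and Foucart et al.\ \citep{foucart}.
Chen and Li \citep{chenli} use an inequality of this kind for a nonconvex estimator.
The underlying bound on entrywise products goes back to Schur, and our lemma on tall matrices is a routine variant of known bounds for independent rows \citep[Section 5.4]{vershynin}.
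Our contributions are the weighted entrywise argument and its combination with the completed square, which makes the spectral approach work for a fitted matrix of unknown rank.

{\bf Notation.}
We write $\|\cdot\|$, $\|\cdot\|_\star$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, nuclear, Frobenius and largest-entry norms, and $\sigma_k(\cdot)$ for the $k$th largest singular value.
The trace inner product is $\langle\cdot,\cdot\rangle$ and the entrywise product is $\circ$.
The all-ones vector and matrix are $\mathbf 1$ and $J$, and the $e_i$ are coordinate vectors.
For an orthogonal projection $P$, we put $P^\perp=I-P$.

\section{Causal inference with a completed covariate matrix}

This section sets out the model and the estimator of \citep{kmu}.

\subsection{Problem formulation}

There are $N$ i.i.d.\ subjects.
Subject $i$ has unobserved confounders $U_i\in\mathbb R^r$, a treatment $T_i\in\{0,1\}$, covariates $X_i\in\mathbb R^p$, and an outcome
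\[
Y_i=U_i^\top\alpha+\tau T_i+\epsilon_i,\qquad \|\alpha\|_{\max}\le A .
\]
The ATE is $\tau$.
Stacking the subjects gives $U,T,X,Y$ and $\epsilon$.
The covariates depend on the confounders through $\Phi=UV^\top$, where $V\in\mathbb R^{p\times r}$ is deterministic.
Only the entries of $X$ indexed by $\Omega$ are observed.

\begin{assumption}[Unconfounded, Probabilistic Assignment]\label{a:treat}
Given $(U,X,\Omega)$, the $T_i$ are independent with means $g_i=g(U_i)$, and $\expect[g_i(1-g_i)]\ge\nu>0$.
Given $(U,X,\Omega,T)$, the $\epsilon_i$ are independent and sub-Gaussian, with $\expect e^{t\epsilon_i}\le e^{c_\epsilon\sigma^2t^2}$ for all $t\in\mathbb R$.
\end{assumption}

The constant $\nu$ quantifies the probabilistic assignment assumed in \citep[Section 2.2]{kmu}.
When exactly $r$ singular vectors are used, we will need only $\expect T_i\ge\nu$.
For a fixed law, this weaker condition follows from their hypothesis that $T_i$ is not a linear combination of the confounders.

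\begin{assumption}[MCAR]\label{a:mcar}
The sample $\Omega$ consists of a given number $|\Omega|\le Np$ of uniform draws from the $Np$ positions, with or without replacement, independently of all other variables.
\end{assumption}

\begin{assumption}[Natural Exponential Family]\label{a:exp}
Given $U$, the $X_{ij}$ are independent, have densities $\exp(x\Phi_{ij}-G(\Phi_{ij}))$ with respect to a fixed measure, and are sub-exponential with parameter $\sigma'$.
For some $\mu>0$ and $\eta\ge0$, we have $G''(u)\ge\mu e^{-\eta|u|}$ for all $u\in\mathbb R$.
\end{assumption}

In particular, $\expect[X_{ij}\mid U]=G'(\Phi_{ij})$.
In \citep{kmu}, $\mu=1$.
We may take $\eta=0$ whenever $G''$ is bounded below, as it is for Gaussian noise.

\subsection{Matrix completion preprocessing}

Let $\pi=|\Omega|/(Np)$, let $n_{ij}$ count the draws of position $(i,j)$, and put $M_{ij}=n_{ij}/\pi$.
EFMC computes
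\begin{equation}\label{eq:efmc}
\hat\Phi\in\operatorname*{argmin}_{\|\Theta\|_{\max}\le\gamma}\ \sum_{i,j}M_{ij}\big(G(\Theta_{ij})-X_{ij}\Theta_{ij}\big)+\lambda\|\Theta\|_\star .
\end{equation}
Let $\hat r$ be the rank of $\hat\Phi$, and let $\hat U$ contain its top $k$ left singular vectors, where $\min\{r,\hat r\}\le k\le p$.
This covers $k=\hat r$, which defines the estimator in \citep{kmu}, and $k=r$, which their proof treats.
The estimator $\hat\tau$ is the coefficient of $T$ in the least squares regression of $Y$ on $T$ and $\hat U$.
Both $k$ and $\gamma$ may depend on $(U,X,\Omega)$.

Let $P$ and $Q$ project onto the column and row spaces of $\Phi$, and let $\hat P=\hat U\hat U^\top$.
We put
\[
\theta=\|\hat P^\perp P\|,\qquad \rho=\tfrac1N T^\top P^\perp T .
\]
The principal angle $\angle(U,\hat U)$ of \citep{kmu} equals $\theta$ if $k\ge r$, and is at most $\theta=1$ otherwise.

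\section{Theoretical guarantee}

We first bound the completion error deterministically.
We then add the random design and obtain the ATE bound.
Appendix A contains the proofs.

Define the noise matrix, the curvature weights and the coherence by
\begin{gather*}
S=M\circ(X-G'(\Phi)),\qquad D=\operatorname{diag}(d_i),\quad d_i=e^{\eta\max_j|\Phi_{ij}|},\\
h=\frac{1+2\eta\gamma}{\mu},\qquad \kappa^2=\max_{i,j}\{NP_{ii},\,pQ_{jj}\}.
\end{gather*}

\begin{theorem}\label{t:det}
Suppose that $G''(u)\ge\mu e^{-\eta|u|}$ for all $u$, that $\Phi$ has rank $r$, and that $\|\Phi\|_{\max}\le\gamma$.
If $\lambda>2\|S\|$, then every solution of \eqref{eq:efmc} satisfies
\[
\|\hat\Phi-\Phi\|_\star\le 64r\Big(h\|DS\|+2h\lambda\|DP\|+4\gamma\kappa\|M-J\|\Big).
\]
\end{theorem}

The weights enter only through $\|DS\|$ and $\|DP\|$.
Under the following design, these norms are governed by a moment of $d_i$, not by $\max_i d_i$.

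\begin{assumption}[Confounders and Loadings]\label{a:design}
We have $U=ZL^\top$, where $Z\in\mathbb R^{N\times r}$ has independent standard Gaussian entries, $L$ is invertible, and $\|L\|\le c_L\sqrt r$.
The matrix $W=VL$, with rows $W_j$, satisfies
\[
\underline vp\le\sigma_r^2(W)\le\sigma_1^2(W)\le\overline vp,\qquad \max_j\|W_j\|\le c_V\|W\|_F/\sqrt p .
\]
With probability at least $1-2/N$, the radius satisfies $\|\Phi\|_{\max}\le\gamma\le c_\gamma\sqrt{r\log N}$.
\end{assumption}

The radius is left unspecified in \citep{kmu}, but the bound they import is derived for $\gamma=\|\Phi\|_{\max}$ \citep[Remark 1]{grg}.
That choice is allowed here, and so is $\gamma=c_V\sqrt{6\overline vr\log N}$.
Indeed, each $\Phi_{ij}$ is Gaussian with variance $\|W_j\|^2\le c_V^2\overline vr$, and we may take a union bound over $Np\le N^2$ entries.

From now on, $C$ denotes a constant that depends only on $\nu,c_\epsilon,\sigma',\mu,\underline v,\overline v,c_V,c_\gamma$, on an upper bound for $\eta$, and on the constants $c_0,c_1,\delta$ below.
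Its value may change from line to line.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:treat}--\ref{a:design} hold, and fix any $c_0,c_1,\delta>0$.
Suppose that
\[
p^{1+\delta}\le N,\qquad |\Omega|>c_1rN\log N,\qquad \lambda=2c_0\sigma'\sqrt{Np}\sqrt{\frac{rN\log N}{|\Omega|}} .
\]
There is a constant $C$ such that, with $\overline r=\max\{r,\log N\}$ and
\[
\Lambda=Ce^{C\eta r}\sqrt{\frac{\overline r\,r^3N\log N}{|\Omega|}},
\]
the following hold with probability at least $1-C/N$:
\begin{gather}
\|U\|\le2c_L\sqrt{Nr},\qquad \rho\ge\nu^2/4,\qquad \angle(U,\hat U)\le\Lambda,\label{eq:conds}\\
|\hat\tau-\tau|\le Ac_Lr\Lambda+\sigma N^{-1/4}.\label{eq:ate}
\end{gather}
If $\expect[g_i(1-g_i)]\ge\nu$ is weakened to $\expect T_i\ge\nu$, then \eqref{eq:conds} remains valid.
So does \eqref{eq:ate} with its right side divided by $\rho-\Lambda$, whenever $k=r$ and $\Lambda<\rho$.
\end{theorem}

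Theorem \ref{t:main} yields each conclusion of \citep[Theorem 2]{kmu}, where $\overline N=\max\{N,p\}=N$.
The bounds \eqref{eq:conds} give their conditions (2)--(4), the last in the regime $r\Lambda\to0$ in which they claim consistency.
With $b=\sqrt{\underline v/(\underline v+2\overline v)}$ and one sign corrected, their error bound reads
\begin{equation}\label{eq:kmu}
|\hat\tau-\tau|\le\frac{Ac_Lr\Lambda/(b-\Lambda)+\sigma N^{-1/4}}{\rho-2\Lambda},
\end{equation}
where both denominators must be positive.
Since $b,\rho\le1$, either form of our bound implies \eqref{eq:kmu}.
Our failure probability $C/N$ improves on their $c_2e^{-c_3\sqrt N}+c_2N^{-1/2}+2e^{-c_3p^\delta}$.

As in the definition of $C$, we treat the fixed parameters of the model as constants.
Beyond this, our statement departs from the printed one in three places, and in each of them the printed version is false.
\begin{enumerate}
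\item \emph{The sign.}
The term $\sigma N^{-1/4}$ is subtracted in \citep{kmu}.
For $r=1$, $p\asymp N^{3/4}$ and $|\Omega|=Np$, this makes the bound negative for large $N$.
\item \emph{The loadings.}
The loading conditions in \citep{kmu} concern $VL^\top$ and $V$.
They imply ours, with adjusted constants, when $L$ has bounded condition number.
For arbitrary $L$, the estimator can be inconsistent (Proposition \ref{p:counter}(i), Appendix B).
\item \emph{The factor $e^{C\eta r}$.}
This is a constant if $r$ is bounded, and it equals $1$ for all $r$ if $G''$ is bounded below.
If $r$ grows and $G''$ decays, no polynomial in $r$ can replace it (Proposition \ref{p:counter}(ii)).
We do not claim that the exponent is optimal.
\end{enumerate}
The last two points do not arise when the law of the confounders is fixed as $N$ and $p$ grow.

\section{Conclusion}

The guarantee of Kallus, Mao and Udell follows from one entrywise optimality condition and a few spectral norm bounds.
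The resulting proof contains the matrix completion analysis, accommodates unbounded Gaussian confounders, and applies to the estimator as it was defined, whatever the rank of the fitted matrix.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{t:det}}

\begin{proof}
Put $\Delta=\hat\Phi-\Phi$, so that $\|\Delta\|_{\max}\le2\gamma$.
By optimality, there is a subgradient $\Gamma$ of the nuclear norm at $\hat\Phi$ such that
\[
\langle M\circ(G'(\hat\Phi)-X)+\lambda\Gamma,\ \Theta-\hat\Phi\rangle\ge0\qquad\text{whenever }\|\Theta\|_{\max}\le\gamma .
\]
Like every such subgradient, it satisfies $\|\Gamma\|\le1$ and $\hat\Phi\Gamma^\top=(\hat\Phi\hat\Phi^\top)^{1/2}\succeq0$.
Let $\Theta$ be $\hat\Phi$ with its $(i,j)$ entry replaced by $\Phi_{ij}$.
This gives
\begin{equation}\label{eq:entry}
(S_{ij}-\lambda\Gamma_{ij})\Delta_{ij}\ \ge\ M_{ij}\big(G'(\hat\Phi_{ij})-G'(\Phi_{ij})\big)\Delta_{ij}\ \ge\ \frac{M_{ij}\Delta_{ij}^2}{hd_i}.
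\end{equation}
The second inequality uses $G''(\Phi_{ij}+s)\ge\mu e^{-\eta|s|}/d_i$ and $\int_0^te^{-\eta s}\,ds\ge t/(1+\eta t)$.

\emph{Step 1: sum without weights.}
Summing \eqref{eq:entry} gives $\lambda\langle\Gamma,\Delta\rangle\le\langle S,\Delta\rangle\le\frac\lambda2\|\Delta\|_\star$.
Let $\Delta_0=\Delta-P^\perp\Delta Q^\perp=P\Delta+P^\perp\Delta Q$.
The nuclear norm is additive on $\Phi$ and $P^\perp\Delta Q^\perp$, because their row spaces and their column spaces are orthogonal.
Hence
\[
\tfrac12\|\Delta\|_\star\ge\langle\Gamma,\Delta\rangle\ge\|\hat\Phi\|_\star-\|\Phi\|_\star\ge\|P^\perp\Delta Q^\perp\|_\star-\|\Delta_0\|_\star\ge\|\Delta\|_\star-2\|\Delta_0\|_\star .
\]
Let $H$ be whichever of $P\Delta$ and $\Delta Q$ has the larger Frobenius norm.
Both have rank at most $r$, so
\begin{equation}\label{eq:cone}
\|\Delta\|_\star\le4\|\Delta_0\|_\star\le8\sqrt r\,\|H\|_F .
\end{equation}

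\emph{Step 2: sum with weights.}
Split $D=P^\perp DP^\perp+(DP+PDP^\perp)$.
Since $P^\perp\Phi=0$,
\[
\langle\Gamma,P^\perp DP^\perp\Delta\rangle=\operatorname{tr}\big(P^\perp DP^\perp\cdot\hat\Phi\Gamma^\top\big)\ge0,
\]
as both factors are positive semidefinite.
The remaining part of $D$ has norm at most $2\|DP\|$.
Multiplying \eqref{eq:entry} by $hd_i$ and summing, we obtain
\begin{equation}\label{eq:insample}
\sum_{i,j}M_{ij}\Delta_{ij}^2\le h\langle S-\lambda\Gamma,D\Delta\rangle\le h\big(\|DS\|+2\lambda\|DP\|\big)\|\Delta\|_\star .
\end{equation}

\emph{Step 3: complete the square.}
We have $(P\Delta)_{ij}=\langle Pe_i,\Delta e_j\rangle$ and $(\Delta Q)_{ij}=\langle\Delta^\top e_i,Qe_j\rangle$.
In either case, $H_{ij}=\langle x_i,y_j\rangle$ with $\max_i\|x_i\|\max_j\|y_j\|\le2\gamma\kappa$.
For any matrix $B$ and unit vectors $u,v$, Cauchy--Schwarz gives Schur's bound
\[
u^\top(B\circ H)v=\sum_l\sum_{i,j}(u_ix_{il})B_{ij}(v_jy_{jl})\le\|B\|\Big(\sum_iu_i^2\|x_i\|^2\sum_jv_j^2\|y_j\|^2\Big)^{1/2}.
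\]
Thus $\|(J-M)\circ H\|\le2\gamma\kappa\|M-J\|$.
Now $\langle H,\Delta\rangle=\|H\|_F^2$ and $\|2\Delta-H\|_\star\le2\|\Delta\|_\star$, since $2\Delta-H$ is $(2I-P)\Delta$ or $\Delta(2I-Q)$.
Also $H_{ij}(2\Delta_{ij}-H_{ij})\le\Delta_{ij}^2$.
Therefore
\begin{align*}
\|H\|_F^2&=\langle M\circ H,2\Delta-H\rangle+\langle(J-M)\circ H,2\Delta-H\rangle\\
&\le\sum_{i,j}M_{ij}\Delta_{ij}^2+4\gamma\kappa\|M-J\|\,\|\Delta\|_\star .
\end{align*}
Bound the left side from below by \eqref{eq:cone}, bound the sum by \eqref{eq:insample}, and cancel $\|\Delta\|_\star$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

We use the following standard inequalities.
\begin{itemize}
\item \emph{Gaussian concentration} (\citep[Corollary 5.35]{vershynin}, \citep[Theorem 5.5]{blm}).
Let $t\ge0$.
With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ lie within $\sqrt r+t$ of $\sqrt N$.
For $z\sim\mathcal N(0,I_r)$, we have $\expect e^{t\|z\|}\le e^{t\sqrt r+t^2/2}$, and so $\prob(\|z\|>\sqrt r+t)\le e^{-t^2/2}$.
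\item \emph{Matrix Chernoff} \citep[Theorem 1.1]{tropp}.
Let $A_i$ be independent positive semidefinite $d\times d$ matrices with $\|A_i\|\le R$.
If $t\ge e^2\|\sum_i\expect A_i\|$, then $\prob(\|\sum_iA_i\|\ge t)\le de^{-t/R}$.
\item \emph{Efron--Stein} \citep[Theorem 3.1]{blm}.
A square integrable function $F$ of independent variables satisfies $\operatorname{Var}F\le\frac12\sum_i\expect(F-F^{(i)})^2$, where $F^{(i)}$ is obtained by resampling the $i$th variable.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{t:main}]
The claim is vacuous for $N\le C$, so we may assume that $N$ is large.
Note that $r\le p\le N^{1/(1+\delta)}$.
We will intersect a bounded number of events, each of probability at least $1-C/N$, starting with the event on $\gamma$ in Assumption \ref{a:design}.

\emph{The design.}
By Gaussian concentration,
\[
\tfrac12\sqrt N\le\sigma_r(Z)\le\|Z\|\le2\sqrt N,\qquad \max_i\|Z_i\|\le3\sqrt{\overline r},\qquad \|Z^\top\mathbf 1\|\le3\sqrt{N\overline r}.
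\]
Since $\Phi=ZW^\top$, the matrices $P$ and $Q$ project onto the column spaces of $Z$ and $W$.
So $P_{ii}\le\|Z_i\|^2/\sigma_r^2(Z)$ and $Q_{jj}\le\|W_j\|^2/\sigma_r^2(W)$, and we obtain
\[
\|U\|\le2c_L\sqrt{Nr},\qquad \sigma_r(\Phi)\ge\tfrac12\sqrt{\underline vNp},\qquad \kappa\le C\sqrt{\overline r},\qquad \|P\mathbf 1\|\le6\sqrt{\overline r}.
\]
As $\expect T_i\ge\nu$, Chebyshev's inequality gives $\mathbf 1^\top T\ge3\nu N/4$.
Hence
\[
\sqrt\rho\ge\mathbf 1^\top P^\perp T/N\ge3\nu/4-6\sqrt{\overline r/N}\ge\nu/2 .
\]

\emph{The column space.}
Put $\zeta=\sqrt{N/\pi}$, so that $\lambda=2c_0\sigma'\zeta\sqrt{r\log N}$.
Lemma \ref{l:norms} below gives $\lambda>2\|S\|$ and $\|DP\|\le\|DZ\|/\sigma_r(Z)\le Ce^{C\eta r}$.
Moreover, $h\le C(1+\eta r)\sqrt{\overline r}$.
So each of the three terms in Theorem \ref{t:det} is at most $Ce^{C\eta r}\zeta\sqrt{\overline r\,r\log N}$.
By the choice of $k$ and Weyl's inequality, $\|\hat P^\perp\hat\Phi\|\le\sigma_{r+1}(\hat\Phi)\le\|\hat\Phi-\Phi\|$.
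Therefore
\[
\theta\le\frac{\|\hat P^\perp\Phi\|}{\sigma_r(\Phi)}\le\frac{2\|\hat\Phi-\Phi\|_\star}{\sigma_r(\Phi)}\le Ce^{C\eta r}\sqrt{\frac{\overline r\,r^3N\log N}{|\Omega|}} .
\]
Choose the constant in $\Lambda$ so that $\theta\le\nu\Lambda/4$.
This proves \eqref{eq:conds}.

\emph{The regression.}
With $a=\hat P^\perp T$, least squares gives
\[
\hat\tau-\tau=\frac{a^\top U\alpha+a^\top\epsilon}{\|a\|^2}.
\]
Since $U=PU$, we have $|a^\top U\alpha|\le\|T\|\,\theta\,\|U\|\,\|\alpha\|\le2NAc_Lr\theta$.
Since $\|a\|^2\le N$, the sub-Gaussian tail bound gives $|a^\top\epsilon|\le\frac\nu2\sigma N^{3/4}$ except with probability $2e^{-\nu^2\sqrt N/(16c_\epsilon)}$.
Thus
\[
|\hat\tau-\tau|\le\frac{\nu N}{2\|a\|^2}\big(Ac_Lr\Lambda+\sigma N^{-1/4}\big).
\]
Lemma \ref{l:denominator} gives $\|a\|^2\ge\nu N/2$, which proves \eqref{eq:ate}.
This is our only use of $\expect[g_i(1-g_i)]\ge\nu$ beyond $\expect T_i\ge\nu$.
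If $k=r$, the two projections have equal rank, so $\|P-\hat P\|=\theta$ and $\|a\|^2\ge N(\rho-\theta)$.
This proves the last assertion.
\end{proof}

\begin{lemma}[Tall Matrices]\label{l:tall}
Let $q=\lceil5+5/\delta\rceil$ and $s>0$.
Suppose that $B$ has $N$ independent rows $B_i$ of dimension at most $p$, with $\expect B_iB_i^\top\preceq s^2I$ and $\expect\|B_i\|^{2q}\le(s^2p)^q$.
Then $\prob(\|B\|>es\sqrt N)\le CN^{-3}$.
\end{lemma}

\begin{proof}
Let $R=s^2N/\log N$.
By Markov's inequality, the probability that some row has $\|B_i\|^2>R$ is at most $N(p\log N/N)^q\le N^{-4}\log^qN$.
If there is no such row, then $B^\top B$ is the sum of the matrices $A_i=B_iB_i^\top1\{\|B_i\|^2\le R\}$.
The matrix Chernoff bound gives $\prob(\|\sum_iA_i\|\ge e^2s^2N)\le pN^{-e^2}$.
\end{proof}

\begin{lemma}[Spectral Norms]\label{l:norms}
With probability at least $1-C/N$,
\[
\|M-J\|+\|S\|\le C\zeta,\qquad \|DS\|\le Ce^{C\eta r}\zeta,\qquad \|DZ\|\le Ce^{C\eta r}\sqrt N .
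\]
\end{lemma}

\begin{proof}
Let the counts $n_{ij}$ be i.i.d.\ with mean $\pi$ instead: Poisson for sampling with replacement, and Bernoulli for sampling without.
Conditioning on $\sum n_{ij}=|\Omega|$ restores the original model.
That event has probability at least $1/(e\sqrt{|\Omega|})$ in the first case, by Stirling's bound.
It has probability at least $1/(Np+1)$ in the second, since $|\Omega|$ is the mode.
So it suffices to prove the bounds for i.i.d.\ counts with failure probability $CN^{-3}$.

All four matrices now have independent rows.
Let $\xi$ be $\pi(M-J)$ or $\pi S$.
Given $U$, its entries are independent and centered.
They satisfy $\expect[\xi_{ij}^{2l}\mid U]\le C\pi$ for $1\le l\le q$, because $\pi\le1$ implies $\expect n_{ij}^{2l}\le C\pi$.
In the expansion of $(\sum_j\xi_{ij}^2)^q$, the terms with $l$ distinct indices therefore have total conditional mean at most $C(\pi p)^l$.
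As $\pi p=|\Omega|/N\ge1$ for large $N$, the rows satisfy
\[
\expect[\xi_i\xi_i^\top\mid U]\preceq C\pi I,\qquad \expect[\|\xi_i\|^{2q}\mid U]\le C(\pi p)^q .
\]
Next, $d_i\le\exp(\eta c_V\sqrt{\overline vr}\,\|Z_i\|)$, so Gaussian concentration gives $K:=(\expect d_i^{4q})^{1/(4q)}\le e^{C\eta r}$.
By Cauchy--Schwarz, $\expect d_i^2Z_iZ_i^\top\preceq\sqrt3K^2I$ and $\expect\|d_iZ_i\|^{2q}\le C(K^2r)^q$.
Apply Lemma \ref{l:tall} to $\xi$, $D\xi$ and $DZ$, with $s=C\sqrt\pi$, $CK\sqrt\pi$ and $CK$ respectively.
\end{proof}

\begin{lemma}[Residual Treatment Variation]\label{l:denominator}
Let $\Pi$ be an orthogonal projection of rank at least $N-p$ that is a function of $(U,X,\Omega)$.
Under Assumption \ref{a:treat}, $\|\Pi T\|^2\ge\nu N/2$ with probability at least $1-C/N$.
\end{lemma}

\begin{proof}
Given $(U,X,\Omega)$, the mean of $\|\Pi T\|^2$ is at least
\[
\sum_i\Pi_{ii}g_i(1-g_i)\ge\sum_ig_i(1-g_i)-p .
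\]
Flipping $T_i$ changes $\|\Pi T\|^2$ by at most $2|(\Pi T)_i|+1$, so its conditional variance is at most $5N$ by Efron--Stein.
The sum $\sum_ig_i(1-g_i)$ has mean at least $\nu N$ and variance at most $N$.
Since $p\le N^{1/(1+\delta)}$, two applications of Chebyshev's inequality finish the proof.
\end{proof}

\section{Counterexamples to the unamended statement}

This appendix justifies the amendments in Section 3 and is not used in the proofs above.

\begin{proposition}\label{p:counter}
Let $p\asymp\sqrt N$ and $|\Omega|=\lceil N\sqrt p\rceil$, and consider either of the following designs.
\begin{enumerate}
\item[(i)] The noise is standard Gaussian, $r=2$, $L=\operatorname{diag}(1,p^{-1/2})$, $V_1=\sqrt p\,e_1$, and $V_j=\sqrt p\,e_2$ for $j>1$.
\item[(ii)] The covariates take values $\pm1$ with $G=\log\cosh$, $r=\lceil\log^4N\rceil$ divides $p$, and $L=I$. Each of $\sqrt r\,e_1,\dots,\sqrt r\,e_r$ occurs $p/r$ times among the $V_j$.
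\end{enumerate}
Let $\hat U$ be any matrix with at most $p$ orthonormal columns that is computed from the observed covariates.
Then $\hat\tau$ is inconsistent for some linear outcome model and some assignment rule with propensities in $\{\frac14,\frac34\}$.
\end{proposition}

Both designs satisfy the hypotheses printed in \citep{kmu}, with $\underline v=\frac12$, $\overline v=c_V=1$ and $\eta=2$.
By Lemma \ref{l:denominator}, $\rho$ is bounded below with high probability.
So the printed bound tends to zero with either sign, even if $\Lambda$ is multiplied by a fixed power of $r$.

\begin{proof}
Let $u$ be the first column of $U$, let $u_*$ be the median of the law of $|u_i|$, and put $f_i=\frac14\sgn(u_i)\sgn(|u_i|-u_*)$.
Then $\expect[f_i\mid\sgn u_i]=0$ and $c:=\expect f_iu_i>0$.

Let $O_i$ be the observed part of row $i$, including its sampling counts.
With probability $1-o(1)$, it equals a variable $O_i'$ that depends only on $\sgn u_i$ and on variables independent of $u_i$.
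In (i), this is because $X_{i1}$ is observed with probability at most $\pi=o(1)$.
In (ii), when $|u_i|\ge1/\log N$, each covariate that loads on $u_i$ differs from $\sgn u_i$ with probability at most $e^{-2\sqrt r|u_i|}\le N^{-2}$.

Write $\psi(O_i)=\expect[f_i\mid O_i]$, with $|\psi|\le\frac14$.
Then
\[
\expect\psi(O_i)^2=\expect f_i\psi(O_i)=\expect f_i\psi(O_i')+o(1)=o(1).
\]
Given the observed covariates, the $f_i$ are independent with means $\psi(O_i)$.
So $\expect\|\hat Pf\|^2\le p+o(N)=o(N)$, and hence $\expect f^\top\hat P^\perp u=(c+o(1))N$.

Take $\tau=0$ and $Y=u+\epsilon$, with independent standard Gaussian errors.
Under the two rules $g_i=\frac12\pm f_i$, the expectations of $T^\top\hat P^\perp Y/N$ differ by $2c+o(1)$.
This variable is bounded in $L^2$, and its absolute value is at most $|\hat\tau|$.
Thus $\hat\tau$ cannot tend to zero in probability under both rules.
\end{proof}

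\end{document}
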